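# A Short Proof of a Corrected Existence Theorem for Nonconvex Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Petrot's existence and convergence theorem for a system of variational inequalities on a uniformly prox-regular set $C$ bounds the diameter of $T(C)$, where its proof needs a bound on $\|Tx\|$. We show that both of its conclusions are false as printed. We prove the theorem with the diameter replaced by $\sup_{x\in C}\|Tx\|$, and in fact under a weaker hypothesis, keeping the original step-size condition. The proof reduces the system to one fixed point equation and quotes only Banach's contraction principle.

## 1. Introduction

A variational inequality in the sense of Stampacchia [1], with a strongly monotone Lipschitz mapping on a closed convex set, can be solved by showing that a projected step is a contraction [2]. Verma [3] studied a system of two such inequalities by a two-step projection method. Moudafi [4] carried the method over to uniformly prox-regular sets. Petrot [5, Theorem 3.4] then allowed a Lipschitz perturbation of the mapping and proposed hypotheses that do not involve the iterates. For later work on related systems by fixed point methods, see [6].

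Petrot's theorem cannot be proved exactly as printed. Its proof opens by asserting that the points to be projected lie close to $C$. The hypotheses bound only the diameter of $T(C)$, so they are unaffected when a large constant vector is added to $T$. Section 4 gives an example satisfying all of them in which the system has no solution, and a planar example in which the iteration diverges. The natural repair is to replace the diameter by $\sup_{x\in C}\|Tx\|$. We prove all the conclusions after this one change (Theorem 3.3 and Corollary 3.4). We also cover every case in which the opening assertion of the original proof holds (Theorem 3.5).

The argument in [5] quotes three results on prox-regular sets from [7, 8]: existence of projections, their Lipschitz continuity, and closedness of the proximal normal cone mapping. It then shows that two coupled sequences are Cauchy and passes to the limit in two normal cone inclusions. Our simplification is that the two steps of the algorithm have a *common* fixed point. One application of Banach's principle gives the solution, and convergence follows by measuring the distance to it. Closedness of the normal cone mapping is never needed. The facts about projections that remain are proved from the definitions in Section 2, without subdifferential calculus or weak compactness.

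## 2. Preliminaries

Throughout, $C$ is a nonempty closed subset of a real Hilbert space $\mathcal H$. We write $d_C(u)=\inf_{x\in C}\|u-x\|$ and $C_s=\{u\in\mathcal H: d_C(u)<s\}$. As in [5, Section 3], $r$ is a finite positive number.

*Definition 2.1.* The set of nearest points to $u\in\mathcal H$ and the proximal normal cone at $x\in C$ are

$$
\begin{aligned}
\operatorname{proj}_C(u)&=\{p\in C:\|u-p\|=d_C(u)\},\\
N_C^P(x)&=\{z\in\mathcal H: x\in\operatorname{proj}_C(x+\tau z)\text{ for some }\tau>0\}.
\end{aligned}
\tag{2.1}
$$

*Definition 2.2.* The set $C$ is *uniformly $r$-prox-regular* if

$$
\langle z,y-x\rangle\le\frac{\|z\|}{2r}\|y-x\|^2\qquad\text{for all }x,y\in C,\ z\in N_C^P(x).
\tag{2.2}
$$

The first lemma is due to Stechkin [9] and Edelstein [10]. The proof below is a stripped-down form of the construction behind the Borwein–Preiss variational principle [11].

**Lemma 2.3.** *The points $v$ with $\operatorname{proj}_C(v)\ne\emptyset$ are dense in $\mathcal H$.*

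*Proof.* Fix $u_0\in\mathcal H$ and $\varepsilon\in(0,1)$, and put $\varepsilon_n=2^{-n}\varepsilon$. Choose $p_n\in C$ and $u_{n+1}$ recursively so that

$$
\|u_n-p_n\|^2\le d_C(u_n)^2+\varepsilon_n^3,\qquad u_{n+1}=(1-\varepsilon_n)u_n+\varepsilon_np_n .
\tag{2.3}
$$

We may require $\|u_{n+1}-p_{n+1}\|\le\|u_{n+1}-p_n\|$, since a candidate for $p_{n+1}$ that violates this can be replaced by $p_n$. Then $\|u_n-p_n\|$ is nonincreasing, so $\|u_{n+1}-u_n\|\le\varepsilon_n(d_C(u_0)+1)$.

The function $g(w)=\|w-p_{n+1}\|^2-\|w-p_n\|^2$ is affine, and therefore

$$
0\ge g(u_{n+1})=(1-\varepsilon_n)g(u_n)+\varepsilon_ng(p_n)\ge-\varepsilon_n^3+\varepsilon_n\|p_{n+1}-p_n\|^2 .
\tag{2.4}
$$

Thus $\|p_{n+1}-p_n\|\le\varepsilon_n$. Hence $p_n\to p\in C$ and $u_n\to v$, where $\|v-u_0\|\le2\varepsilon(d_C(u_0)+1)$. By (2.3), $\|v-p\|=d_C(v)$. □

The second lemma is also known [7, 8], as is the idea of combining density with (2.2); see [12] for a survey.

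**Lemma 2.4.** *Let $C$ be uniformly $r$-prox-regular and let $0<s<r$. Then each $u\in C_s$ has exactly one nearest point $Pu$ in $C$, and*

$$
(1-s/r)\|Pu-Pv\|\le\|u-v\|\qquad\text{for all }u,v\in C_s.
\tag{2.5}
$$

*Proof.* Suppose that $u,v\in C_s$ have nearest points $p,p'$, respectively. By (2.2), both $\langle u-p,p'-p\rangle$ and $\langle v-p',p-p'\rangle$ are at most $\frac{s}{2r}\|p-p'\|^2$. Adding gives

$$
(1-s/r)\|p-p'\|^2\le\langle u-v,p-p'\rangle\le\|u-v\|\,\|p-p'\|.
\tag{2.6}
$$

This proves uniqueness and (2.5) wherever nearest points exist. Given any $u\in C_s$, Lemma 2.3 provides points $v_j\to u$ in $C_s$ that have nearest points $p_j$. By (2.6), the sequence $(p_j)$ is Cauchy. Its limit $p\in C$ satisfies $\|u-p\|=\lim d_C(v_j)=d_C(u)$. □

*Definition 2.5.* A mapping $T:C\to\mathcal H$ is *$\gamma$-strongly monotone*, where $\gamma>0$, if $\langle Tx-Ty,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y\in C$. It is *$\mu$-Lipschitz* if $\|Tx-Ty\|\le\mu\|x-y\|$ for all $x,y\in C$.

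## 3. System of Nonconvex Variational Inequalities

Given $T:C\to\mathcal H$ and $\rho,\eta>0$, the problem is to find $x^*,y^*\in C$ with

$$
y^*-x^*-\rho Ty^*\in N_C^P(x^*),\qquad x^*-y^*-\eta Tx^*\in N_C^P(y^*).
\tag{3.1}
$$

*Algorithm 3.1.* Starting from any $x_0\in C$, take

$$
y_n\in\operatorname{proj}_C(x_n-\eta Tx_n),\qquad x_{n+1}\in\operatorname{proj}_C(y_n-\rho Ty_n).
\tag{3.2}
$$

Our *standing assumptions* are those of [5]:

- $C$ is closed and uniformly $r$-prox-regular;
- $T=T_1+T_2$, where $T_1$ is $\gamma$-strongly monotone and $\mu_1$-Lipschitz, $T_2$ is $\mu_2$-Lipschitz, and $0\le\mu_2<\mu_1$.

Put $M=\max\{\rho,\eta\}$ and $D=\mu_1^2-\mu_2^2$. For $0<s<r$ and $t_s=r/(r-s)$, the step-size condition of [5] is

$$
\frac{\gamma t_s-\mu_2}{t_sD}-\zeta<\rho,\eta<\min\left\{\frac{\gamma t_s-\mu_2}{t_sD}+\zeta,\ \frac1{t_s\mu_2}\right\},
\qquad
\zeta=\frac{\sqrt{(\gamma t_s-\mu_2)^2-D(t_s^2-1)}}{t_sD}.
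\tag{3.3}
$$

It is understood that $\zeta$ is real and that $1/0=\infty$.

*Remark 3.2.* Let $\delta=\sup_{x,y\in C}\|Tx-Ty\|$. Besides the standing assumptions, [5, Theorem 3.4] requires exactly that (3.3) hold for some $s$ with

$$
M\delta<s<\xi:=\frac r{\mu_1^2}\left[\mu_1^2-\gamma\mu_2-\sqrt{(\mu_1^2-\gamma\mu_2)^2-\mu_1^2(\gamma-\mu_2)^2}\right].
\tag{3.4}
$$

We call all these together the *printed hypotheses*. Note that $\xi\le r$. The conclusions claimed in [5] are that (3.1) has a solution and that (3.2) converges strongly to a solution.

**Theorem 3.3.** *Under the standing assumptions, suppose that for some $s\in(0,r)$:*

(a) *$x-\rho Tx$ and $x-\eta Tx$ lie in $C_s$ for every $x\in C$;*

(b) *condition (3.3) holds.*

*Then (3.1) has a solution of the form $(x^*,x^*)$. Moreover, there is $k\in(0,1)$ such that, for every $x_0\in C$, the iterates (3.2) exist, are unique, and satisfy*

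$$
\|x_{n+1}-x^*\|\le k\|y_n-x^*\|\le k^2\|x_n-x^*\|.
\tag{3.5}
$$

*In particular, $(x_n,y_n)\to(x^*,x^*)$ strongly.*

*Proof.* Let $q=1/t_s=1-s/r$ and $\lambda\in\{\rho,\eta\}$. Condition (3.3) says that $\lambda\mu_2<q$ and

$$
(D\lambda-\gamma+q\mu_2)^2<(\gamma-q\mu_2)^2-D(1-q^2).
$$

After expanding and dividing by $D$, the last inequality becomes

$$
1-2\lambda\gamma+\lambda^2\mu_1^2<(q-\lambda\mu_2)^2.
$$

Since $\|x-y-\lambda(T_1x-T_1y)\|^2\le(1-2\lambda\gamma+\lambda^2\mu_1^2)\|x-y\|^2$, the mapping $I-\lambda T_1$ has a Lipschitz constant smaller than $q-\lambda\mu_2$. Hence there is $k\in(0,1)$ such that

$$
I-\lambda T\ \text{ is $kq$-Lipschitz for }\lambda\in\{\rho,\eta\}.
\tag{3.6}
$$

By (a) and Lemma 2.4, both mappings $F_\lambda=P\circ(I-\lambda T):C\to C$ are well defined and $k$-Lipschitz. The algorithm reads $y_n=F_\eta x_n$, $x_{n+1}=F_\rho y_n$.

By Banach's principle, the mapping $F_M$ with the larger step has a fixed point $x^*$. Thus $x^*$ is nearest to $x^*-MTx^*$. It is then also nearest to $x^*-\lambda Tx^*$, because the triangle inequality gives

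$$
d_C(x^*-\lambda Tx^*)\ge d_C(x^*-MTx^*)-(M-\lambda)\|Tx^*\|=\lambda\|Tx^*\|.
$$

So $x^*$ is fixed by both $F_\rho$ and $F_\eta$, which yields (3.5). By (2.1), both $-\rho Tx^*$ and $-\eta Tx^*$ belong to $N_C^P(x^*)$, so $(x^*,x^*)$ solves (3.1). □

Since $d_C(x-\lambda Tx)\le\lambda\|Tx\|$ for $x\in C$, condition (a) holds whenever $M\sup_{x\in C}\|Tx\|<s$. This gives the corrected form of [5, Theorem 3.4].

**Corollary 3.4.** *Assume the printed hypotheses with $\delta$ replaced by $\sup_{x\in C}\|Tx\|$. Then (3.1) has a solution, and for every $x_0\in C$ the sequence (3.2) is well defined and converges strongly to a solution.*

One may also assume (a) only along a given sequence, which is precisely the assertion that opens the proof in [5]. For this variant we use the estimate of successive differences from [5]. Closedness of the normal cone mapping is again unnecessary.

**Theorem 3.5.** *Under the standing assumptions, let (3.3) hold for some $s\in(0,r)$. Suppose that $(x_n,y_n)$ satisfies (3.2) and that $u_n=x_n-\eta Tx_n$ and $v_n=y_n-\rho Ty_n$ lie in $C_s$ for all $n\ge1$. Then $(x_n,y_n)$ converges strongly to a solution of (3.1).*

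*Proof.* The derivation of (3.6) did not use (a). Together with Lemma 2.4, it gives

$$
\|x_{n+1}-x_n\|\le k\|y_n-y_{n-1}\|\le k^2\|x_n-x_{n-1}\|\qquad(n\ge2).
$$

So $x_n\to x^*$ and $y_n\to y^*$ in $C$. Passing to the limit in $\|u_n-y_n\|=d_C(u_n)$ and $\|v_n-x_{n+1}\|=d_C(v_n)$ shows that $y^*\in\operatorname{proj}_C(x^*-\eta Tx^*)$ and $x^*\in\operatorname{proj}_C(y^*-\rho Ty^*)$. These imply (3.1). □

*Remark 3.6.* (i) Theorem 3.5 contains [5, Theorem 3.6], Petrot's extension of Moudafi's result, whose hypotheses force $\eta\|Tx_n\|<s$ and $\rho\|Ty_n\|<s$.

(ii) For convex $C$, no correction is needed. Such a set satisfies (2.2) for every $r$, and $T$ is bounded because $\delta<\infty$. Multiplying $r$ and $s$ by the same large factor leaves (3.3) unchanged and ensures (a).

## 4. Further Results

We now show that a correction is necessary in general. Both examples use the following construction.

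Let $E$ be a real Hilbert space, let $A$ be a self-adjoint operator on $E$ with $0\le A\le I$, and let $B=\{z\in E:\|z\|\le1/4\}$. In $\mathcal H=E\times\mathbb R$, fix a point $a$ and set

$$
\Phi(z)=\left(z,\tfrac12\langle Az,z\rangle\right),\qquad C=\Phi(B),\qquad Tx=x-a.
\tag{4.1}
$$

**Lemma 4.1.** *For every $a\in\mathcal H$ and all $\rho,\eta\in[9/10,11/10]$, the data (4.1) satisfy the printed hypotheses with $r=1$. Moreover, if $z\in B$ and $(w,h)\in N_C^P(\Phi(z))$, then*

$$
\langle w+hAz,z'-z\rangle\le0\qquad\text{for all }z'\in B.
\tag{4.2}
$$

*Proof.* The set $C$ is closed, being the graph of a continuous function on $B$. Let $\nu=(w,h)\in N_C^P(\Phi(z))$. For some $\tau>0$, the point $z$ minimizes $\|\Phi(\cdot)-\Phi(z)-\tau\nu\|^2$ on the convex set $B$. Differentiating in the direction $z'-z$ gives (4.2). Consequently,

$$
\langle\nu,\Phi(z')-\Phi(z)\rangle=\langle w+hAz,z'-z\rangle+\frac h2\langle A(z'-z),z'-z\rangle\le\frac{\|\nu\|}2\|\Phi(z')-\Phi(z)\|^2,
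$$

so $C$ is uniformly $1$-prox-regular.

Take $T_1=T$, $T_2=0$, $\gamma=\mu_1=1$, $\mu_2=1/10$, and $s=3/5$. Then $\xi=9/10$ and

$$
\delta=\operatorname{diam}C\le\sqrt{(1/2)^2+(1/32)^2}<0.51,
$$

so (3.4) holds. Finally, $t_s=5/2$ and $\zeta=10/33$, and (3.3) becomes $2/3<\rho,\eta<14/11$. □

*Example 4.2 (no solution exists).* Let $E=L^2(0,1)$, $(Az)(t)=tz(t)$, and $\rho=\eta=1$. Let $a=(b,2)$, where $b(t)=(1-t)/4$.

Suppose that (3.1) has a solution, and write $x^*=\Phi(z)$. The first inclusion says that $a-x^*\in N_C^P(x^*)$. So (4.2) holds with $w=b-z$ and $h=2-\frac12\langle Az,z\rangle>1$. Since $B$ is a ball, this means that $b-z+hAz=\sigma z$, where $\sigma\ge0$, and $\sigma=0$ unless $\|z\|=1/4$. Hence

$$
z(t)=\frac{1-t}{4(1+\sigma-ht)}\qquad\text{for almost every }t\in(0,1).
\tag{4.3}
$$

If $1+\sigma<h$, this function has a pole inside $(0,1)$ and is not in $L^2$. If $1+\sigma\ge h$, then $\sigma>0$ and so $\|z\|=1/4$, whereas (4.3) gives $0\le z(t)\le1/(4h)<1/4$. Both cases are impossible, so (3.1) has no solution.

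The argument shows that $-Tx\in N_C^P(x)$ has no solution either. Since $0<\delta\le\gamma r$, the example also contradicts [5, Theorem 4.2].

*Example 4.3 (the iteration diverges in the plane).* Let $E=\mathbb R$, $A=1$, $a=(0,2)$, $\eta=11/10$, and $\rho=9/10$. For $\alpha\ne0$ and $\beta\ge9/5$, we have

$$
\|\Phi(z)-(\alpha,\beta)\|^2=\alpha^2+\beta^2-2\alpha z+\left[\tfrac14z^4-(\beta-1)z^2\right].
$$

The bracket decreases as $|z|$ increases in $[0,1/4]$. So the unique nearest point to $(\alpha,\beta)$ is $\Phi(\frac14\operatorname{sgn}\alpha)$.

For $x=\Phi(z)$ and $\lambda\in\{\rho,\eta\}$, the point $x-\lambda Tx$ has first coordinate $(1-\lambda)z$ and second coordinate at least $9/5$. Thus the $\eta$-step exchanges the two endpoints of $C$, and the $\rho$-step fixes them. Starting from $x_0=\Phi(1/4)$, we obtain $x_n=\Phi((-1)^n/4)$, which diverges.

The infinite dimension in Example 4.2 cannot be avoided. To show this, we use Schauder's theorem [13]: a continuous self-mapping of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact.

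**Theorem 4.4.** *Under the printed hypotheses, (3.1) has a solution if $C$ is compact. This is always the case when $\mathcal H$ is finite dimensional.*

*Proof.* By (3.6), $\|x-y\|\le(1-s/r)\|x-y\|+\rho\delta$ for $x,y\in C$. Hence $\operatorname{diam}C\le r\rho\delta/s<r$, and in particular $C$ is compact in finite dimensions.

Choose $s'$ with $\operatorname{diam}C<s'<r$, and then $\lambda>0$ with $\lambda\sup_{x\in C}\|Tx\|<s'$. The closed convex hull $K$ of $C$ lies in $C_{s'}$. By Lemma 2.4, the mapping $u\mapsto P(Pu-\lambda TPu)$ is well defined and continuous from $K$ into the compact set $C\subset K$. It therefore has a fixed point $x^*\in C$. Then $x^*=P(x^*-\lambda Tx^*)$, so $(x^*,x^*)$ solves (3.1). □
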